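# Scale Collapse in the Natural Adaptation of Inertia and Actuator Efficiency for a Satellite-Mounted Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies an indirect adaptive controller that estimates all the inertial parameters and actuator efficiencies of a space manipulator. Multiplying these quantities by a common factor leaves the nominal dynamics unchanged, and the question is which factor the estimator selects. The scale of the estimates is shown to be a ratchet: unless a projection intervenes, it can only decrease. Three consequences are proved in closed loop, for unsaturated actuators and for bounded, Lipschitz, stationary disturbances that no physical model reproduces. First, if the reference is persistently exciting and only the efficiencies are projected, every sufficiently small disturbance of this kind drives the estimates close to the smallest admissible scale. Second, if the efficiencies also follow the natural law, without projection and with a large enough feedback gain, the tracking error vanishes and the estimates decay like $t^{-1/2}$. Their limiting direction is independent of the initial guess, and persistent excitation is not needed. Third, again for a large enough gain, a determinant-preserving correction stops the collapse without prior parameter bounds.

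## I. Introduction

A Space Manipulator System (SMS) may have to handle a poorly known object while its actuators degrade. Giordano, Cenedese and Serrani [1] address both uncertainties with one adaptive observer. The inertial parameters follow the natural adaptation law of [2], which preserves physical consistency [3], and the efficiencies follow a projected gradient law. The observation error converges to zero when the observer knows the applied input. In practice it does not, and the simulations in [1] show a residual error caused by the pulsed thrusters.

Joint estimation has a feature that neither problem has alone: a system with half the inertia and half the efficiency moves exactly like the original one. This ambiguity is known in the identification of vehicles and their actuators [4], and it adds to the undetectable transfers of inertia across joints [5]. The available theory does not say how a disturbed estimator resolves it. Boffi and Slotine [6] identify the limit of a natural law as a Bregman projection of the initial estimate, assuming that there is no disturbance and that the estimate converges to an exact fit. Under disturbances, drift is normally contained by projection or leakage [7], [8], and leakage has recently been combined with the natural law [9]. Such results give ultimate bounds rather than limits. Averaging locates the tuned parameters of classical identifiers under persistent excitation [10], but no maneuver excites the common scale.

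This paper determines where the estimates go. The starting point is an identity showing that the scale decreases by the energy of the observation error (Proposition 1). For unsaturated actuators and stationary disturbances that no physical model reproduces, it leads to three results.

- For the law of [1], with an ideal projection on the efficiencies only and an exciting reference, a small disturbance drives the estimates close to the smallest admissible scale. This happens even if they start at the true values (Proposition 2).
- For a fully natural law and a large enough feedback gain, $\sqrt t$ times the estimate converges to a multiple of the solution of a convex program. No persistent excitation is required, and the initial guess is forgotten even in unidentifiable directions (Proposition 4).
- For a large enough gain, a determinant-preserving law keeps the estimates near a fixed multiple of that solution (Proposition 5).

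For the fully natural law, the error energy is also shown to be at most logarithmic in the disturbance energy, for every gain and every disturbance, with a sharp leading constant (Proposition 3).

Several ingredients have precedents. A gain that grows with the error energy is the mechanism of high-gain adaptive stabilization [11], and scale invariance is known to tune learning rates in normalized neural networks [12]. The convex program is a semidefinite version of the scaling problem in [13]. The correction in Proposition 5 resembles the $e$-modification [8]. The excitation and averaging estimates use classical techniques [7], [10].

Section II states the standing assumptions and the notation. Section III describes the closed loop, and Section IV contains the results and their proofs. Section V examines the hypotheses and the limits in examples, and Section VI concludes.

## II. Assumptions and Notation

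### A. System and Environmental Assumptions

The SMS is a free-flying chain of $n+1$ rigid bodies with $n$ revolute joints, in the absence of gravity. All $m=n+6$ degrees of freedom are actuated, without saturation or lag, and the state is measured. The parameters of every body and every actuator are adapted. Gains are scalar, as in the simulations of [1]. The generalized velocity $v_d$ of the reference and its first two derivatives are bounded.

### B. Notation

Body $j$ is described by its symmetric $4\times4$ pseudo-inertia matrix $P_j$, and physical consistency means $P_j\succ0$ [3]. Let $\theta=\mathrm{diag}(P_0,\dots,P_n)$, let $\lambda\in\mathbb R^m$ collect the efficiencies, and let $\Lambda=\mathrm{diag}(\lambda)$. A model $z=(\theta,\lambda)$ is identified with the block-diagonal matrix $\mathrm{diag}(\theta,\Lambda)$, whose order is
$$\nu=4(n+1)+m=5n+10 .$$
This gives a meaning to $z^{-1}$ and $\det z$. The inner product is $\langle z,z'\rangle=\mathrm{tr}(zz')$, and transposes of linear maps are adjoints with respect to it. The cone of positive definite models is $\mathcal K$, and its closure is $\overline{\mathcal K}$. The true model is $z^\star\in\mathcal K$, and its estimate is $\hat z$, with $\hat z(0)\in\mathcal K$.

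The letters $c$ and $C$ denote positive constants that may change between lines. Solutions are absolutely continuous, and differential relations hold almost everywhere.

## III. System Dynamics

With joint positions $q$ and generalized velocity $v$ in the base frame, the dynamics are
$$\mathbf M(q,\theta^\star)\dot v+\mathbf C(q,v,\theta^\star)v=\Lambda^\star u+d, \tag{1}$$
where the disturbance $d$ is unknown to the observer. The matrix $\mathbf C$ is that of the Levi-Civita connection, so it is determined linearly by $\mathbf M$, and $\dot{\mathbf M}-2\mathbf C$ is skew-symmetric. Both matrices are linear in $\theta$, and smooth and periodic in $q$. Moreover, $\mathbf M\succ0$ when $\theta\succ0$. A star or a hat on these matrices indicates evaluation at $\theta^\star$ or $\hat\theta$.

Define
$$\mathcal N=\{(\theta,0):\mathbf M(\cdot,\theta)\equiv0\},\qquad \mathcal E=\mathbb R z^\star+\mathcal N .$$
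The subspace $\mathcal N$ consists of the inertial transfers of [5]. Every model in $\mathcal E$ reproduces every undisturbed motion.

### A. Observer and Controller

Let $R_b$ be the base attitude and $\tilde R=R_{ref}^TR_b$. The configuration error $x=(\tilde p,\sigma,\tilde q)$ consists of the base position error, the modified Rodrigues parameters of $\tilde R$, and the joint error. For $\kappa>0$, set
$$v_r=\mathrm{diag}(\tilde R^T,\tilde R^T,I)\,v_d-\kappa\,(R_b^T\tilde p,\ \sigma,\ \tilde q).$$
With $k>0$ and $e=v-\hat v$, the observer and controller of [1] are
$$\hat{\mathbf M}\dot{\hat v}+\hat{\mathbf C}\hat v=\hat\Lambda u+ke, \tag{2}$$
$$\hat\Lambda u=\hat{\mathbf M}\dot v_r+\hat{\mathbf C}\hat v-k(v-v_r).$$
They give $\hat{\mathbf M}(\dot{\hat v}-\dot v_r)=-k(\hat v-v_r)$. Throughout, the observer is initialized at $\hat v(0)=v_r(0)$, so that $\hat v\equiv v_r$. Thus $e$ is both the observation error and the augmented tracking error. Write $\zeta=(x,e)$.

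The kinematics imply that the three blocks of $x$ satisfy
$$\tfrac{d}{dt}|x_i|\le a_i(|e|-\kappa|x_i|),\qquad a_1=a_3=1,\quad a_2=\tfrac14(1+|\sigma|^2). \tag{3}$$
Hence $x$ is bounded if $e$ is, and $x\to0$ if $e\to0$. Likewise, $V_x=\frac12|\tilde p|^2+2\log(1+|\sigma|^2)+\frac12|\tilde q|^2$ satisfies
$$\dot V_x\le-\kappa|x|^2+|x||e|. \tag{4}$$

### B. Linear Formulation and Update Laws

Define the regressors $Y\theta=\mathbf M(q,\theta)\dot{\hat v}+\mathbf C(q,v,\theta)\hat v$ and $\Phi z=Y\theta-\Lambda u$. Equations (1) and (2) become
$$\Phi\hat z=ke,\qquad \mathbf M^\star\dot e+\mathbf C^\star e=d-\Phi z^\star. \tag{5}$$
For a smooth potential $\psi$ with positive definite Hessian, consider the update
$$\tfrac{d}{dt}\nabla\psi(\hat z)=-\Phi^Te+(0,\eta), \tag{6}$$
where $\eta$ is a projection term. Two instances are studied.

The *projected law* has $\psi=-\gamma^{-1}\log\det\theta+|\lambda|^2/(2\gamma_\lambda)$, with $\gamma,\gamma_\lambda>0$. It reads
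$$\tfrac{d}{dt}\hat\theta^{-1}=\gamma Y^Te,\qquad \dot{\hat\lambda}_i=\gamma_\lambda(u_ie_i+\eta_i). \tag{A}$$
Here $\lambda^\star$ and $\hat\lambda(0)$ lie in the box $[\lambda_{\min},1]^m$, with $\lambda_{\min}>0$. The term $\eta_i$ equals $-u_ie_i$ when $\hat\lambda_i$ is at an endpoint and $u_ie_i$ points outward, and is zero otherwise. This is the law of [1], with an ideal projection in place of the smooth one and with the prior bounds on $\theta$ inactive.

The *fully natural law* has $\psi=-\gamma^{-1}\log\det z$ and $\eta=0$:
$$\tfrac{d}{dt}\hat z^{-1}=\gamma\Phi^Te. \tag{B}$$

### C. Reference Regressor

Let $Y_d\theta=\mathbf M(q_{ref},\theta)\dot v_d+\mathbf C(q_{ref},v_d,\theta)v_d$. The input that produces exact tracking, and the associated regressor, are
$$u_d=(\Lambda^\star)^{-1}(Y_d\theta^\star-d),\qquad \Phi_dz=Y_d\theta-\Lambda u_d .$$
Let $\Phi_d^0$ denote $\Phi_d$ for $d=0$. It is bounded and Lipschitz in time, and it vanishes on $\mathcal E$.

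For $\zeta$ in a bounded set, $Y-Y_d=O(|\zeta|)$. Since $\Phi_dz^\star=d$, (5) then gives
$$\mathbf M^\star\dot e=\Lambda^\star(u-u_d)+O(|\zeta|), \tag{7}$$
$$\hat\Lambda(u-u_d)=\Phi_d\hat z-ke+(Y-Y_d)\hat\theta. \tag{8}$$

Each result below specifies which of the following assumptions it uses.

**Assumption 1 (stationarity).** The disturbance is bounded and Lipschitz, and $G_t=\Phi_d(t)^T\Phi_d(t)$ has a uniform mean $G$:
$$\rho_T:=\sup_{t\ge0}\Big\|\frac1T\int_t^{t+T}G_{t'}\,dt'-G\Big\|\to0\quad\text{as }T\to\infty .$$

**Assumption 2 (no exact fit).** $\langle z,Gz\rangle>0$ for every nonzero $z\in\overline{\mathcal K}$.

**Assumption 3 (excitation).** There are $T_0,\alpha>0$ such that $\int_t^{t+T_0}|\Phi_d^0z|^2\ge\alpha\,\mathrm{dist}(z,\mathcal E)^2$ for all $z$ and all $t\ge0$.

Uniform means exist for almost periodic signals. Assumption 2 allows $G$ to have a large kernel, provided that the kernel meets $\overline{\mathcal K}$ only at zero. Assumption 3 asks for excitation of everything that can be excited.

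## IV. Long-Term Behavior of the Adaptive Controller

### A. The Scale Ratchet

Define
$$W(z)=\langle z,\nabla\psi(z)\rangle-\psi(z),\qquad E=\tfrac12e^T\mathbf M^\star e-\langle z^\star,\nabla\psi(\hat z)\rangle .$$
Since $\nabla W(z)=\nabla^2\psi(z)z$, the function $W$ increases strictly along rays, and so measures scale. Up to constants, it equals $\gamma^{-1}\log\det\theta+|\lambda|^2/(2\gamma_\lambda)$ for (A), and $\gamma^{-1}\log\det z$ for (B).

**Proposition 1.** *For arbitrary signals $q,v,u$ supplied to (2) and (6),*
$$\tfrac{d}{dt}W(\hat z)=-k|e|^2+\hat\lambda^T\eta. \tag{9}$$
*If the signals are generated by (1), then also*
$$\dot E=e^Td-\eta^T\lambda^\star. \tag{10}$$

*Proof.* One has $\dot W=\langle\hat z,\frac d{dt}\nabla\psi(\hat z)\rangle=-e^T\Phi\hat z+\hat\lambda^T\eta$, and $\Phi\hat z=ke$ follows from (2) alone. By (5) and skew-symmetry, the derivative of $\frac12e^T\mathbf M^\star e$ is $e^Td-e^T\Phi z^\star$. Combining this with (6) gives (10). ∎

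Identity (9) does not involve the plant, so it survives measurement noise and unmodeled dynamics. Whatever the potential, if the estimates stay in a compact subset of its domain and $e\notin L^2$, a projection must act at arbitrarily late times.

### B. The Projected Law

The scales $s$ for which $s\lambda^\star$ lies in the box form the interval
$$\mathcal S=[s_-,s_+],\qquad s_-=\frac{\lambda_{\min}}{\min_i\lambda^\star_i},\quad s_+=\frac1{\max_i\lambda_i^\star}.$$
Let $D_\psi(z\|z')=\psi(z)-\psi(z')-\langle\nabla\psi(z'),z-z'\rangle$. For $s>0$, let $z(s)$ minimize $D_\psi(\cdot\|\hat z(0))$ on $(sz^\star+\mathcal N)\cap\mathcal K$. The objective is strictly convex and has compact sublevel sets there. Hence $z(s)$ is unique, and it is characterized within that set by
$$\nabla\psi(z(s))-\nabla\psi(\hat z(0))\perp\mathcal N. \tag{11}$$
It is smooth in $s$ by the implicit function theorem. Its inertia matrix is $s\mathbf M^\star$ and its efficiencies are $s\lambda^\star$.

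**Proposition 2.** *Consider law (A). Fix any gains, any initial condition, and a reference satisfying Assumption 3. There are $\epsilon_0,C>0$ such that, for every disturbance that satisfies Assumptions 1 and 2 and has $\epsilon:=\sup_t|d(t)|\le\epsilon_0$,*
$$\limsup_{t\to\infty}\big(|\zeta(t)|+|\hat z(t)-z(s_-)|\big)\le C\epsilon .$$

*Proof.* Take $\epsilon\le1$. Except in Step 4, the constants do not depend on $d$.

*Step 1: Lyapunov functions.* Since $\Phi$ vanishes on $\mathcal N$, (6) shows that $\hat z(t)$ also satisfies (11). For $s\in\mathcal S$, put
$$V_s=\tfrac s2e^T\mathbf M^\star e+D_\psi(z(s)\|\hat z)+\tfrac{k\kappa}2V_x,\qquad U=\min_{s\in\mathcal S}V_s .$$
Along the solution, the first two terms of $V_s$ sum to $sE+W$ plus a constant. Also $(\hat\lambda-s\lambda^\star)^T\eta\le0$, because $s\lambda^\star$ lies in the box. By (4), (9), (10) and Young's inequality, $\dot V_s\le-c|\zeta|^2+C\epsilon^2$. Therefore, for $t\le t'$,
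$$U(t')\le U(t)-c\int_t^{t'}|\zeta|^2+C\epsilon^2(t'-t). \tag{12}$$
The sublevel sets of $U$ in $(\zeta,\hat z)$ are compact, so the solution exists for all time. On $\mathcal Q=\{U\le U(0)+2\}$, the function $U$ is bounded above and below by constant multiples of $|\zeta|^2+\Delta^2$, where $\Delta=\min_{s\in\mathcal S}|\hat z-z(s)|$.

Moreover, while the state is in $\mathcal Q$,
$$\Delta\le Cr,\qquad r:=\mathrm{dist}(\hat z,\mathcal E). \tag{13}$$
Indeed, $\hat\lambda$ is in the box, so the scale of the nearest point of $\mathcal E$ is within $Cr$ of some $s\in\mathcal S$. Then $\hat z-z(s)$ is within $Cr$ of $\mathcal N$, and (11) gives
$$c|\hat z-z(s)|^2\le\langle\nabla\psi(\hat z)-\nabla\psi(z(s)),\hat z-z(s)\rangle\le Cr\,|\hat z-z(s)| .$$

*Step 2: one excitation window.* Suppose that the state stays in $\mathcal Q$ on $[t,t+T_0]$. Then $u$ and $\Phi$ are bounded, $|\dot{\hat z}|\le C|e|$, and $|\dot x|\le C|\zeta|$. By (7) and (8),
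$$B\dot e=\Phi_d\hat z+O(|\zeta|),\qquad B=\hat\Lambda(\Lambda^\star)^{-1}\mathbf M^\star, \tag{14}$$
with $B$, $B^{-1}$ and $\dot B$ bounded.

Let $\bar\zeta$ and $\|\zeta\|_2$ be the supremum and $L^2$ norms of $\zeta$ on the window. Set $f(t')=\Phi_d^0(t')\hat z(t)$ and $r=r(t)$. Then $|f|,|\dot f|\le Cr$, and Assumption 3 gives $\max|f|\ge cr$. Equation (14) reads $B\dot e=f+O(\bar\zeta+\epsilon)$. Integration by parts bounds the integral of $f$ over any subinterval by $C(\bar\zeta+\epsilon)$.

Averaging $f$ over a subinterval of length $h$ that contains a maximum point of $|f|$ yields
$$cr\le Chr+C(\bar\zeta+\epsilon)/h .$$
A small fixed $h$ gives $r\le C(\bar\zeta+\epsilon)$, and hence $|\dot\zeta|\le C(\bar\zeta+\epsilon)$. It follows that $\bar\zeta\le h^{-1/2}\|\zeta\|_2+Ch(\bar\zeta+\epsilon)$ for every $h\le T_0$. Another small choice of $h$ gives $\bar\zeta\le C(\|\zeta\|_2+\epsilon)$. Together with (13), this proves
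$$U(t)\le C(\|\zeta\|_2^2+\epsilon^2). \tag{15}$$

*Step 3: confinement.* Let $\epsilon$ be small. If $U(jT_0)\le U(0)+1$, then (12) keeps the state in $\mathcal Q$ during the next window. By (12) and (15),
$$U((j+1)T_0)\le(1-c)U(jT_0)+C\epsilon^2\le U(0)+1,$$
with $c\in(0,1)$. By induction the state never leaves $\mathcal Q$, and
$$\limsup_{t\to\infty}(|\zeta|+\Delta)\le C\epsilon. \tag{16}$$

*Step 4: the error has infinite energy.* Suppose that $e\in L^2$. As $\dot e$ is bounded, $e\to0$, so $x\to0$ and $\dot{\hat z}\to0$. By (14), the integrals of $\Phi_d\hat z$ over subintervals of $[t,t+1]$ tend to zero. This function is Lipschitz, so it tends to zero itself. For each fixed $T$ it follows that
$$\langle\hat z(t),G\hat z(t)\rangle-\rho_T|\hat z(t)|^2\le\frac1T\int_t^{t+T}|\Phi_d(t')\hat z(t)|^2dt'\to0 .$$
For large $T$, Assumptions 1 and 2 bound the left side below by $c|\hat z|^2\ge c\lambda_{\min}^2$. This is a contradiction.

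*Step 5: descent to the lower bound.* By (9), $\dot W\le-k|e|^2$ whenever $\min_i\hat\lambda_i>\lambda_{\min}$. Since $W$ is bounded on $\mathcal Q$, Step 4 shows that the closed set of times at which $\min_i\hat\lambda_i=\lambda_{\min}$ is unbounded. At late times in this set, (16) places $\hat z$ within $C\epsilon$ of $z(s_-)$. Between such times $W$ does not increase. Hence
$$\limsup_{t\to\infty}W(\hat z(t))\le W(z(s_-))+C\epsilon. \tag{17}$$

Write $z'=dz/ds$. Differentiating (11) gives $\nabla^2\psi\,z'\perp\mathcal N$. Since $z(s)-sz'\in\mathcal N$,
$$\tfrac d{ds}W(z(s))=\langle z(s),\nabla^2\psi\,z'\rangle=s\langle z',\nabla^2\psi\,z'\rangle\ge c\quad\text{on }\mathcal S .$$
Thus (16) and (17) force the point $z(s)$ nearest to $\hat z(t)$ to have $s\le s_-+C\epsilon$ for large $t$. ∎

If $d=0$, $\zeta(0)=0$ and $\hat z(0)=z^\star$, the estimate stays at $z^\star$ forever. When $s_-<1$, the long-term estimate is therefore discontinuous at zero disturbance. The tracking error remains small and gives no warning of this.

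### C. The Fully Natural Law

Law (B) has no lower bound to stop the descent. Let
$$J(t)=k\int_0^t|e|^2,\qquad J_d(t)=3+\frac1k\int_0^t|d|^2 .$$
Proposition 1 now reads
$$\det\hat z(t)=\det\hat z(0)\exp(-\gamma J(t)),\qquad \dot E=e^Td, \tag{18}$$
where $E=\frac12e^T\mathbf M^\star e+\gamma^{-1}\langle z^\star,\hat z^{-1}\rangle$.

**Proposition 3.** *Under law (B), for all gains, all initial conditions and every locally square-integrable $d$, the solution exists for all time, $\hat z(t)\in\mathcal K$, and*
$$J(t)\le\frac{\nu}{2\gamma}\big(\log J_d(t)+\log\log J_d(t)\big)+C,$$
*where $C$ is independent of $d$ and $t$.*

*Proof.* Put $j=\gamma J/\nu$ and $a=(\det z^\star/\det\hat z(0))^{1/\nu}$. Apply the arithmetic-geometric mean inequality to the eigenvalues of $z^\star\hat z^{-1}$. With (18) and the Cauchy–Schwarz inequality, this gives
$$\frac{\nu a}{\gamma}\exp(j)\le E(t)\le E(0)+\sqrt{JJ_d}\le C\sqrt{(1+j)J_d}.$$
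Thus $j\le\frac12\log J_d+\frac12\log(1+j)+C$. Using $\log(1+j)\le j$ gives $j\le\log J_d+C$, and substituting this back proves the bound.

On bounded time intervals $E$ is therefore bounded, and so are $e$, $x$ and $\hat z^{-1}$. Since $\det\hat z^{-1}$ does not decrease, $\hat z$ stays in a compact subset of $\mathcal K$ on such intervals. The solution cannot escape in finite time. ∎

Under Assumption 2, $\langle z,Gz\rangle\ge c|z|^2$ on $\overline{\mathcal K}$. Hence the strictly convex program
$$w=\arg\min_{z\in\mathcal K}\ \big\{\langle z,Gz\rangle-\log\det z\big\} \tag{19}$$
has a unique solution, characterized by $2Gw=w^{-1}$. It depends on neither the gains nor the initial condition.

**Proposition 4.** *Consider law (B) under Assumptions 1 and 2. For every $\gamma,\kappa>0$ and every initial condition, there is $k_0$ such that, for $k\ge k_0$ and as $t\to\infty$,*
$$\sqrt{\gamma t/k}\;\hat z(t)\to w,\qquad \sqrt{k\gamma t}\;e(t)-\Phi_d(t)w\to0,\qquad |x|+|u-u_d|=O(t^{-1/2}),$$
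$$J(t)=\frac\nu{2\gamma}\log\frac{\gamma t}k+\frac1\gamma\log\frac{\det\hat z(0)}{\det w}+o(1). \tag{20}$$
*Conversely, under Assumption 1, suppose that some solution has $\zeta\to0$, $u-u_d\to0$, and $\sqrt t\,\hat z$ converging to a point of $\mathcal K$. Then Assumption 2 holds.*

*Proof.* Introduce
$$\tau=1+\frac{\gamma t}k,\qquad \mu=\frac1{k\sqrt\tau},\qquad b=\frac\gamma{k\tau},$$
$$X=\sqrt\tau\,\hat z,\qquad y=e/\mu,\qquad \xi=y-\Phi_dX .$$
Then $b\le\gamma\mu$, $0\le-\dot\mu/\mu\le b$ and $|\dot b|\le b^2$. Law (B) becomes
$$\tfrac d{dt}X^{-1}=b\big(\Phi^Ty-\tfrac12X^{-1}\big). \tag{21}$$
The function
$$\mathcal D(X)=\langle w,X^{-1}\rangle+\log\det X-\log\det w-\nu$$
is nonnegative, vanishes only at $w$, and has compact sublevel sets in $\mathcal K$. In Steps 1–3, all constants are independent of $k\ge\max(1,\gamma)$.

*Step 1: initial interval.* The function $V=E+\gamma^{-1}\log\det\hat z$ has compact sublevel sets in $(e,\hat z)$, uniformly in $q$. By (18), $\dot V=e^Td-k|e|^2\le|d|^2/(4k)$. Hence there is $\ell$, independent of $k$, such that $|e|\le\ell$ and $\mathcal D(X)\le\ell$ on $[0,1]$.

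Let $t^*\in(1,\infty]$ be the first time at which either quantity reaches $\ell+1$. On $[0,t^*)$, $X$ lies in a fixed compact subset of $\mathcal K$, and $x$, $v$ and $\dot{\mathbf M}^\star$ are bounded by (3).

*Step 2: fast variables.* Let $\Lambda_X=\sqrt\tau\hat\Lambda$. Multiplying (8) by $\sqrt\tau$ gives
$$u-u_d=-\Lambda_X^{-1}\xi+O(|\zeta|),\qquad \|\Phi-\Phi_d\|\le C(|\xi|+|\zeta|). \tag{22}$$
Since $|y|\le C+|\xi|$, (21) implies
$$|\dot X|\le Cb(1+|\xi|)^2. \tag{23}$$
Also $b|\xi|\le\gamma(|e|+C\mu)\le C$, so $|\dot X|\le C(1+|\xi|)$. Differentiating $\xi$, and using (7), (22) and the boundedness of $\dot\Phi_d$, one obtains
$$\mathbf M^\star\dot\xi=\mu^{-1}\big(-\Lambda^\star\Lambda_X^{-1}\xi+O(|x|)\big)+O(1+|\xi|).$$
The diagonal matrix $\Lambda^\star\Lambda_X^{-1}$ is uniformly positive definite. Put $\omega=(\xi^T\mathbf M^\star\xi)^{1/2}$ and $\chi=\sum_i|x_i|$. For large $k$, the last equation and (3) give
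$$\dot\omega\le\mu^{-1}(-c\omega+C\chi)+C,\qquad \dot\chi\le-c\chi+C\mu(1+\omega).$$

Consider $L=\chi+\mu^{3/2}\omega$. Since $\dot\mu\le0$,
$$\dot L\le-(c-C\mu^{1/2})(\chi+\mu^{1/2}\omega)+C\mu\le-c_1L+C\mu$$
for large $k$, with a fixed $c_1>0$. Moreover, $\omega(0)\le Ck$, so $L(0)\le C$. For large $k$ one has $|\dot\mu/\mu|\le c_1/2$, and therefore
$$\chi\le L\le C\delta,\qquad \delta(t):=\exp(-c_1t)+\mu(t).$$

Now $\dot\omega\le\mu^{-1}(-c\omega+C\delta)$, while $|\dot\delta|\le C\delta$ and $\mu^{-1}\ge k$. Comparison with a large multiple of $\delta$ gives $\omega\le C\delta+Ck\exp(-ckt)$. For $t\ge1$ and large $k$, the last term is at most $C\delta$. Consequently, on $[1,t^*)$,
$$|\xi|+|x|+\|\Phi-\Phi_d\|\le C\delta,\qquad |e|\le C\mu,\qquad|\dot X|\le Cb. \tag{24}$$

*Step 3: slow variables.* Since $\dot{\mathcal D}=\langle w-X,\frac d{dt}X^{-1}\rangle$, (21) and (24) give
$$\dot{\mathcal D}=b\big(H(G_t,X)+O(\delta)\big),\qquad H(A,X)=\langle w-X,AX-\tfrac12X^{-1}\rangle .$$
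Using $2Gw=w^{-1}$,
$$H(G,X)=-\langle w-X,G(w-X)\rangle-\tfrac12\langle w-X,X^{-1}-w^{-1}\rangle\le-\beta\mathcal D, \tag{25}$$
with $\beta=\frac12$. The inequality holds because the last inner product is the sum of $\mathcal D$ and the same divergence with $w$ and $X$ exchanged.

To replace $G_t$ by its mean, define
$$A_T(t)=-\frac1T\int_t^{t+T}(t+T-t')G_{t'}\,dt' .$$
Then $\|A_T\|\le CT$ and $\dot A_T=G_t-G+O(\rho_T)$. The function $H$ is affine in its first argument. Let $H_1$ be its linear part, and set $\mathcal D_T=\mathcal D-bH_1(A_T,X)$. By (24) and (25), with $C$ independent of $T$,
$$|\mathcal D_T-\mathcal D|\le CbT,\qquad \dot{\mathcal D}_T\le b\big(-\beta\mathcal D_T+C(\delta+\rho_T+bT)\big). \tag{26}$$

First take $T=\sqrt k$. As $k\to\infty$, the quantity $\mu+\rho_T+bT$ tends to zero uniformly in $t$, and $\int_1^\infty b\exp(-c_1t)\,dt\le C/k$. For large $k$, (26) therefore gives $\mathcal D\le\ell+\frac12$ on $[1,t^*)$, and (24) gives $|e|\le\frac12$. Thus $t^*=\infty$.

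Now fix such a $k$ and let $T$ be arbitrary. Since $b,\delta\to0$ and $\int b=\infty$, (26) gives $\limsup\mathcal D\le C\rho_T$. Letting $T\to\infty$ proves that $X\to w$. The remaining asymptotic claims follow from (18), (22) and (24).

*Step 4: converse.* Suppose that $\sqrt{\gamma t/k}\,\hat z\to w_0\in\mathcal K$. The hypotheses give $\Phi-\Phi_d\to0$. By (5) and (B),
$$\tfrac d{dt}\hat z^{-1}=\tfrac\gamma k\Phi^T\Phi\hat z=\sqrt{\gamma/(kt)}\,\big(G_tw_0+o(1)\big).$$
Integration by parts and Assumption 1 yield $w_0^{-1}=2Gw_0$. If $z\in\overline{\mathcal K}$ and $\langle z,Gz\rangle=0$, then $Gz=0$. Hence $\langle z,w_0^{-1}\rangle=0$, which forces $z=0$. ∎

In Proposition 4, $J_d$ grows linearly, because the mean of $|d|^2$ is $\langle z^\star,Gz^\star\rangle>0$. Thus (20) shows that the constant $\nu/(2\gamma)$ in Proposition 3 is sharp. The leading term of the error energy depends only on the number of joints and the adaptation gain.

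The disturbance is rejected because the effective feedback gains $k/\hat\lambda_i$ grow like $\sqrt t$. Law (B) is therefore a high-gain adaptive controller, although no gain is adapted explicitly. Since unbounded gains are not acceptable with real actuators, it is useful to stop this growth.

### D. A Determinant-Preserving Law

The loss of determinant in (18) is measurable, so it can be cancelled exactly:
$$\tfrac d{dt}\hat z^{-1}=\gamma\Phi^Te-\frac{\gamma k}{\nu}|e|^2\hat z^{-1}. \tag{C}$$
The added term involves no nominal model, parameter bound or new gain.

**Proposition 5.** *Under law (C), $\det\hat z$ is constant, and the following hold.*

*(i) If $d=0$, then for all gains and initial conditions $\hat z$ stays in a compact subset of $\mathcal K$ and $\zeta\to0$.*

*(ii) Let Assumptions 1 and 2 hold. Fix $\gamma$, $\kappa$ and the initial condition, and let $\bar w$ be the positive multiple of $w$ with $\det\bar w=\det\hat z(0)$. For all sufficiently large $k$, $\hat z$ stays in a compact subset of $\mathcal K$, and*
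$$\limsup_{t\to\infty}|\zeta|\le \frac Ck,\qquad \limsup_{t\to\infty}|\hat z-\bar w|^2\le C\big(k^{-1/2}+\rho_{\sqrt k}\big).$$
*The compact set and $C$ are independent of $k$.*

*Proof.* By (5), $\frac d{dt}\log\det\hat z^{-1}=\gamma e^T\Phi\hat z-\gamma k|e|^2=0$. With $E$ as in (18) and $a$ as in the proof of Proposition 3,
$$\dot E=e^Td-\frac k\nu\langle z^\star,\hat z^{-1}\rangle|e|^2\le e^Td-ak|e|^2. \tag{27}$$
At fixed determinant, the sublevel sets of $E$ in $(e,\hat z)$ are compact. If $d=0$, then $\zeta$, $u$ and $\dot e$ are bounded and $e\in L^2$. Hence $e\to0$ and $x\to0$, which proves (i).

For (ii), use the variables of Proposition 4 with $\tau\equiv1$ and with $\bar w$ in place of $w$. Thus $\mu=1/k$, $b=\gamma/k$, $X=\hat z$ and $\mathcal D=\langle\bar w,X^{-1}\rangle-\nu$. Equation (21) is replaced by
$$\tfrac d{dt}X^{-1}=b\big(\Phi^Ty-\nu^{-1}|y|^2X^{-1}\big).$$
Step 1 holds with $E$ in place of $V$, by (27). Step 2 uses the update law only through (23), which still holds. In Step 3,
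$$H(A,X)=\langle\bar w,AX\rangle-\nu^{-1}\langle X,AX\rangle\langle\bar w,X^{-1}\rangle .$$

By (19) and homogeneity, $\bar w$ minimizes $\langle z,Gz\rangle$ among the models in $\mathcal K$ with its determinant. The Cauchy–Schwarz inequality then gives $\langle\bar w,GX\rangle\le\langle X,GX\rangle$, so
$$H(G,X)\le-\nu^{-1}\langle X,GX\rangle\,\mathcal D\le-\beta\mathcal D,\qquad\beta=\nu^{-1}\langle\bar w,G\bar w\rangle>0 .$$
Consequently (26) holds, and $t^*=\infty$ for large $k$. The bound on $\zeta$ follows from (24). The bound on $\hat z$ follows from (26) with $T=\sqrt k$, since $\mathcal D\ge c|X-\bar w|^2$ on compact sets. ∎

## V. Case Study

This section is analytical, and no simulation is used.

### A. Verification of the Assumptions

Assumption 3 can be met whenever the center of mass of the SMS is not confined to a coordinate plane of the base frame. To see this, suppose that $z$ reproduces every undisturbed motion. Then
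$$\mathbf M(q,\theta)=\Lambda(\Lambda^\star)^{-1}\mathbf M(q,\theta^\star)\quad\text{for all }q.$$
By symmetry, $\lambda_i/\lambda_i^\star=\lambda_j/\lambda_j^\star$ whenever $\mathbf M^\star_{ij}\not\equiv0$. The translation-rotation block of $\mathbf M^\star$ is a multiple of the cross-product matrix of the center of mass, so it links all six base coordinates. Each joint is linked to the base, because moving that joint alone produces nonzero spatial momentum. All the ratios are therefore equal, and $z\in\mathcal E$.

By finite dimensionality, finitely many triples $(q,v,\dot v)$ already force this conclusion. Any smooth periodic reference through them satisfies Assumption 3.

Next, take any smooth periodic reference and $d_i=\varepsilon\sin(\varpi t+\phi_i)$, with $\varepsilon>0$ and $\varpi$ incommensurate with the reference frequency. Assumption 1 holds, and
$$\langle z,Gz\rangle=\operatorname{mean}|\Phi_d^0z|^2+\frac{\varepsilon^2}2\sum_i(\lambda_i/\lambda_i^\star)^2. \tag{28}$$
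Assumption 2 then holds for every $\varepsilon>0$, provided that $Y_d\theta\not\equiv0$ for every nonzero $\theta\succeq0$.

This condition is mild. Suppose that the arm is locked, and that the reference includes a rest, a translation, and rotations about two nonparallel body axes. If $Y_d\theta\equiv0$, the kinetic energy computed with $\theta$ is constant, hence zero, and so is that of each body. The translation forces every mass to vanish, and the two rotations then force $P_j=0$. Propositions 4 and 5 thus apply to a reference in which no joint moves.

The same energy argument shows that $\mathcal N\cap\overline{\mathcal K}=\{0\}$. The condition therefore also follows from Assumption 3, so Proposition 2 applies to arbitrarily small sinusoids.

### B. Interpretation of the Limits

In the scenario of [1], $\lambda_{\min}=0.1$ and the weakest actuator has efficiency $0.7$, so $s_-=1/7$. Under the hypotheses of Proposition 2, and up to $O(\epsilon)$, healthy actuators are eventually reported at about 14% efficiency. The total mass is reported at one seventh of its value. This is an asymptotic statement and does not describe the finite simulation in [1]. Tight bounds on $\theta$, or a body whose parameters are held fixed, would change the outcome.

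Program (19) has a familiar scalar analogue. For a point mass with one actuator, its optimality conditions make the ratio of estimated mass to estimated efficiency equal to $\mathrm{rms}(u_d)/\mathrm{rms}(\dot v_d)$. This is geometric mean regression [14], which (19) extends to multibody models.

Finally, let Assumption 3 hold in (28), and write $w_\varepsilon$ for the solution of (19). Then $\varepsilon w_\varepsilon$ minimizes
$$\varepsilon^{-2}\operatorname{mean}|\Phi_d^0z|^2+\tfrac12\sum_i(\lambda_i/\lambda_i^\star)^2-\log\det z .$$
For $\varepsilon\le1$, comparison with $z^\star$ confines these minimizers to a compact subset of $\mathcal K$. Every limit point as $\varepsilon\to0$ lies in $\mathcal E$ and minimizes the last two terms there. Hence
$$\varepsilon w_\varepsilon\to\sqrt{\nu/m}\,(\theta^\circ,\lambda^\star),$$
where $\theta^\circ$ has the largest determinant among physically consistent parameters with the true inertia matrix. In the small-disturbance limit, $w$ thus recovers the inertia matrix and the efficiencies up to their common factor.

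## VI. Conclusions

When all inertial parameters and efficiencies are adapted together, observation error lowers the scale of the estimates. Under the assumptions of Proposition 2, the final scale is set by the designer's lower bound, so faults should be judged from ratios of estimated efficiencies. Under those of Proposition 4, the fully natural law collapses at the exact rate $t^{-1/2}$ along a direction that is independent of the initial guess. The determinant-preserving law approximately retains this direction while keeping the effective gains bounded.

Propositions 4 and 5(ii) require a sufficiently large feedback gain, and it is not established here whether that restriction can be removed. Saturation and actuator lag are covered only by the identity (9).
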